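\documentclass[11pt,reqno,a4paper]{amsart}

\usepackage{amsfonts, amsmath, amsthm, amssymb}
\usepackage[english]{babel}

\allowdisplaybreaks

\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}[pro]{Lemma}
\newtheorem{thm}[pro]{Theorem}
\newtheorem{gev}[pro]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}

\title[A converse of Anscombe's theorem]{A converse of Anscombe's theorem for two-stage trials and a sharp integral test for exact normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In a two-stage trial, the final sample size $N_n$ is a function of the sum of the first $n$ observations. If this function has a bounded number of monotone pieces, we prove that the normalized sample mean is asymptotically standard normal, under any one given law with finite variance, if and only if the variance of $n/N_n$ tends to $0$. Without a condition on the rule this is false, and we determine by an integral test exactly how flat a rule has to be at its minimum for normality to force a constant sample size.
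\end{abstract}

\maketitle

\section{Introduction}

The central limit theorem survives a random choice of the sample size if this choice is asymptotically deterministic. To be precise, let $X_1, X_2, \ldots$ be independent and identically distributed with mean $0$ and variance $1$, put $K_n = \sum_{i=1}^n X_i$, and let $(N_n)_n$ be random positive integers. Throughout, $X$ and $Y$ are independent standard normal variables, and $\stackrel{w}{\rightarrow}$ denotes weak convergence. The following result goes back to \cite{A52}; see \cite{G12} for its history.

\begin{thm}[Anscombe]\label{thm:Ans}
Assume that
\begin{itemize}
\item[(a)] $N_n/k_n \rightarrow 1$ in probability, for certain numbers $k_n \rightarrow \infty$.
\end{itemize}
Then $K_{N_n}/\sqrt{N_n} \stackrel{w}{\rightarrow} X$.
\end{thm}

Berckmoes \cite{B16} observed that (a) already fails in a trial with one interim analysis, stopped at $n$ if $|K_n| \geq C\sqrt{n}$ and at $2n$ otherwise. He therefore bounded the defect of weak convergence
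$$\lambda_w(\xi_n \rightarrow X) = \sup_B \limsup_{n \rightarrow \infty} \left|\PP[\xi_n \in B] - \PP[X \in B]\right|,$$
where $B$ runs through the Borel sets with a null boundary, by an index measuring the failure of (a). Being an upper bound, this leaves open whether (a) is really needed. Can the final sample size depend on the interim sum without destroying asymptotic normality?

For general indices, (a) is not necessary: it suffices that $N_n/n$ converge in probability to a positive random variable (\cite{BHR63}). In a trial as above, however, $N_n/n$ only converges in law. The converse in \cite{A78} concerns Anscombe's oscillation condition on the sequence, and not the indices. For trials with finitely many possible sample sizes, sufficient conditions for asymptotic normality were given in \cite{BIM17} and \cite{BIM18}, and the latter paper shows by direct computation that it fails for two particular rules, among which the one of \cite{B16}. Designs in which the sample size varies continuously with the interim sum have mainly been studied through their error at one significance level (\cite{PH95}, \cite{CDL04}). We know of no necessary and sufficient condition for them.

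If $N_n$ is about $n e^{\tau(K_n/\sqrt{n})}$, the limit of $K_{N_n}/\sqrt{N_n}$ is
\begin{equation}
Z_\tau = e^{-\tau(X)/2} X + \sqrt{1 - e^{-\tau(X)}}\, Y. \label{eq:Z}
\end{equation}
We call a Borel map $\tau : \R \rightarrow [0,\infty]$ a \emph{rule}, and we call it \emph{exact} if $Z_\tau$ is standard normal. Constant rules are exact. We will prove the following.
\begin{itemize}
\item An exact rule with finitely many monotone pieces is almost everywhere constant (Theorem \ref{thm:mono}). This gives a converse of Anscombe's theorem for two-stage trials (Theorem \ref{thm:converse}). The rule may change with $n$, the observations need not be normal, and normality of the limit is only assumed under one law.
\item Let $m$ be positive and nondecreasing. There is a nonconstant exact rule which, near a global minimum point $x_0$, satisfies $\tau(x) - \tau(x_0) \leq m(|x - x_0|)$, if and only if
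$$\int_0^1 \frac{dr}{\sqrt{m(r)}} < \infty$$
(Theorems \ref{thm:test} and \ref{thm:sharp}). In particular, a nonconstant exact rule which attains its minimum can be differentiable everywhere, but never twice differentiable.
\end{itemize}

The closest earlier problem is Cantelli's question whether the unnormalized variable $X + f(X)Y$ can be Gaussian for a nonconstant $f \geq 0$. A randomized solution was found in \cite{DRVY02}, and a nonrandomized, discontinuous one by Kleptsyn and Kurtzmann \cite{KK15}, who also review the older use of Hermite expansions in this problem. We borrow from these papers the idea of working with measures in space and time. Our rigidity proofs rest on a feature which Cantelli's problem lacks, namely that $X$ and $Z_\tau$ have the same law.

Section 2 contains the rigidity theorems, and section 3 shows that the integral test is sharp. Section 4 draws the conclusions for trials.

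\section{Rigidity of exact rules}

Let $\gamma$ be the standard normal law, $\phi$ its density, and $|\cdot|$ Lebesgue measure. Given $X = x$ and $\tau(x) = t > 0$, the variable $Z_\tau$ has the density
\begin{equation}
p_t(x,y) = \frac{1}{\sqrt{1 - e^{-t}}} \exp\left(\frac{y^2}{2} - \frac{(y - e^{-t/2}x)^2}{2(1 - e^{-t})}\right) \label{eq:Mehler}
\end{equation}
with respect to $\gamma(dy)$. The Hermite polynomials are defined by $e^{sx - s^2/2} = \sum_n H_n(x) s^n/n!$, so that $\int H_n^2 \, d\gamma = n!$.

\begin{lem}\label{lem:Hermite}
A rule $\tau$ is exact if and only if
\begin{equation}
\int H_n \, e^{-n\tau/2} \, d\gamma = 0 \quad \text{for all } n \geq 1. \label{eq:Hermite}
\end{equation}
In particular, if $\tau$ is exact and $\tau \geq a$ for a real number $a$, then $\tau - a$ is exact.
\end{lem}

\begin{proof}
The generating function gives $\EE[H_n(Z_\tau) \mid X] = e^{-n\tau(X)/2} H_n(X)$, and $\gamma$ is determined by its moments.
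\end{proof}

In the next three lemmas, $\tau$ is an exact rule which is not almost everywhere $0$. The first says that $\tau$ is at least quadratically large on a fixed fraction of every short interval. The second limits how often it can be only quadratically large.

\begin{lem}\label{lem:flux}
For each $R > 0$ there is $c > 0$ such that every interval $I \subset [-R,R]$ with $|I| \leq c$ satisfies
$$\left|\{x \in I : \tau(x) > c|I|^2\}\right| \geq c|I|.$$
\end{lem}

\begin{proof}
Choose $\delta > 0$ and a bounded set $S \subset \{\tau \geq \delta\}$ with $\gamma(S) > 0$. By (\ref{eq:Mehler}), $p_{\tau(x)}(x,y)$ is bounded away from $0$ for $x \in S$ and $|y| \leq R$. If $I$ is short, then $\gamma(S \setminus I) \geq \gamma(S)/2$. Since $X$ and $Z_\tau$ have the same law, there is thus $c_0 > 0$ such that, for all short $I \subset [-R,R]$,
$$\PP[X \in I, Z_\tau \notin I] = \PP[X \notin I, Z_\tau \in I] \geq c_0 |I|.$$
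If $X \in I$ and $\tau(X) \leq t \leq 1$, then $|Z_\tau - X| \leq \sqrt{t}(R + |Y|)$. So $Z_\tau$ can only lie outside $I$ if $X$ is within this distance of an endpoint of $I$. Hence
$$\PP[X \in I, Z_\tau \notin I] \leq \left|\{x \in I : \tau(x) > t\}\right| + 2(R+1)\sqrt{t}.$$
Now take $\sqrt{t} = c_0|I|/(4R+4)$.
\end{proof}

\begin{lem}\label{lem:density}
For all $x_0 \in \R$ and $c > 0$,
$$\int_{\{x \,:\, c(x - x_0)^2 < \tau(x) \leq 1\}} \frac{dx}{\sqrt{\tau(x)}} < \infty.$$
\end{lem}

\begin{proof}
The function $y \mapsto \int_{\{\tau > 0\}} p_{\tau(x)}(x,y) \gamma(dx)$ is the $\gamma$-density of a part of the law of $Z_\tau$, so it is at most $1$ almost everywhere. By Fatou's lemma it is at most $1$ at $y = x_0$. The domain of integration in the statement is bounded, and on it we have $|x_0 - e^{-\tau(x)/2}x| \leq C\sqrt{\tau(x)}$ and $\tau/2 \leq 1 - e^{-\tau} \leq \tau$. Therefore $p_{\tau(x)}(x,x_0)\phi(x) \geq c'/\sqrt{\tau(x)}$ there, for some $c' > 0$.
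\end{proof}

\begin{lem}\label{lem:infty}
The rule $\tau$ tends to $0$ neither at $+\infty$ nor at $-\infty$.
\end{lem}

\begin{proof}
Put $S_t = \{\tau > t\}$. For $s \geq 0$,
\begin{equation}
\PP[X + s \in S_t] - \gamma(S_t) = \int_{S_t} (e^{sx - s^2/2} - 1)\, \gamma(dx) = \sum_{n \geq 1} \frac{s^n}{n!} \int_{S_t} H_n \, d\gamma. \label{eq:shift}
\end{equation}
By (\ref{eq:Hermite}),
$$\int_0^\infty e^{-nt/2} \int_{S_t} H_n \, d\gamma \, dt = \frac{2}{n} \int H_n (1 - e^{-n\tau/2}) \, d\gamma = 0.$$
As $\int |H_n| \, d\gamma \leq \sqrt{n!}$, we may put $s = \theta e^{-t/2}$ in (\ref{eq:shift}) and integrate term by term. This gives
\begin{equation}
\int_0^\infty \left(\PP[X + \theta e^{-t/2} \in S_t] - \gamma(S_t)\right) dt = 0 \quad \text{for all } \theta > 0. \label{eq:occupation}
\end{equation}

Suppose that $\tau \rightarrow 0$ at $+\infty$; the other case is symmetric. Then $S_1 \subset (-\infty,b]$ for some $b$. Put
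$$C = 2\int_0^\infty (e^{sb - s^2/2} - 1)_+ \frac{ds}{s} < \infty \quad \text{and} \quad T = 1 + C.$$
By (\ref{eq:shift}), the range $t > T$ contributes at most $C\gamma(S_T)$ to (\ref{eq:occupation}), whatever $\theta$ is. For fixed $t > 0$, we have $\PP[X + \theta e^{-t/2} \in S_t] \rightarrow 0$ as $\theta \rightarrow \infty$. Consequently,
$$C\gamma(S_T) \geq \int_0^T \gamma(S_t) \, dt \geq \int_0^1 \gamma(S_t) \, dt + C\gamma(S_T).$$
So $\tau = 0$ almost everywhere, a contradiction.
\end{proof}

\begin{thm}[Integral test]\label{thm:test}
Let $m : (0,1] \rightarrow (0,\infty)$ be nondecreasing, with
\begin{equation}
\int_0^1 \frac{dr}{\sqrt{m(r)}} = \infty. \label{eq:div}
\end{equation}
Let $\tau$ be an exact rule with a finite global minimum at $x_0$, such that $\tau(x_0 + r) - \tau(x_0) \leq m(r)$ for all small $r > 0$. Then $\tau$ is almost everywhere constant.
\end{thm}

\begin{proof}
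By Lemma \ref{lem:Hermite} we may assume that $\tau(x_0) = 0$. Suppose that $\tau$ is not almost everywhere $0$. By (\ref{eq:div}), $m(0+) = 0$. For large $j$, Lemma \ref{lem:flux} provides a subset of $(x_0 + 2^{-j-1}, x_0 + 2^{-j})$, of measure at least $c2^{-j-1}$, on which
$$\frac{c}{4}(x - x_0)^2 < \tau(x) \leq m(2^{-j}) \leq 1.$$
Lemma \ref{lem:density} now gives $\sum_j 2^{-j}/\sqrt{m(2^{-j})} < \infty$, which contradicts (\ref{eq:div}).
\end{proof}

\begin{gev}\label{gev:smooth}
A real-valued exact rule is almost everywhere constant in each of the following cases:
\begin{itemize}
\item[(i)] it attains its minimum on a set of positive measure,
\item[(ii)] it attains its minimum at a point where it is twice differentiable,
\item[(iii)] it is twice differentiable and has limits in $[0,\infty]$ at $+\infty$ and $-\infty$.
\end{itemize}
\end{gev}

\begin{proof}
Subtract the infimum, and suppose that the result is not almost everywhere $0$. In case (i), Lemma \ref{lem:flux} fails at a density point of $\{\tau = 0\}$. In case (ii), Theorem \ref{thm:test} applies with $m(r) = Cr^2$. In case (iii), both limits are positive by Lemma \ref{lem:infty}, so we are in case (ii).
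\end{proof}

A rule with a corner or a cusp at its minimum escapes the integral test. We treat such rules by letting $n$ tend to $\infty$ in (\ref{eq:Hermite}). Say that a function on $\R$ has \emph{at most $L$ monotone pieces} if, after removal of at most $L - 1$ points, it is monotone on each remaining interval. Jumps are allowed.

\begin{thm}\label{thm:mono}
An exact rule $\tau : \R \rightarrow [0,\infty]$ with finitely many monotone pieces is almost everywhere constant.
\end{thm}

\begin{proof}
Suppose not. The values at the break points play no role, so by Lemma \ref{lem:Hermite} we may assume that $\tau$ has infimum $0$ on at least one open piece. Let there be $q$ such pieces. By Lemma \ref{lem:infty}, on the $i$th of them $\tau$ tends to $0$ at a finite endpoint $x_i$. Put $\tau_i(s) = \tau(x_i \pm s)$ for small $s > 0$, the sign pointing into the piece. Each $\tau_i$ is nondecreasing, and after a change on a countable set it is left continuous.

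\emph{Step 1: the minima are sharp.} Lemma \ref{lem:flux} and monotonicity give $\tau_i(s) > cs^2$ for small $s$. So $\tau_i^{-1/2}$ is integrable near $0$ by Lemma \ref{lem:density}, and
$$\frac{s}{\sqrt{\tau_i(s)}} \leq \int_0^s \frac{dr}{\sqrt{\tau_i(r)}} \rightarrow 0 \quad \text{as } s \rightarrow 0.$$
Put $R = 1 + \max_i |x_i|$ and $c_1 = e^{R^2/4}\phi(R)/2$, and fix $M$ so large that $8q\sqrt{\pi/M} \leq c_1/2$. Then choose $s_1 \in (0,1)$, smaller than the lengths of the pieces, such that $g = \min_i \tau_i$ is finite and satisfies $g(s) \geq 2Ms^2$ on $(0,s_1]$. Let $B$ be the union of the $q$ disjoint intervals $x_i \pm (0,s_1]$. There is $\delta > 0$ such that $\tau \geq \delta$ almost everywhere outside $B$.

\emph{Step 2: choice of a scale.} The function $g(s) - Ms^2$ is lower semicontinuous, is at least $Ms^2$, and tends to $0$ with $s$. It therefore has a minimum point $s_0$ on $[\epsilon,s_1]$, and $s_0 \rightarrow 0$ as $\epsilon \rightarrow 0$. So there are arbitrarily small $s_0 > 0$ for which
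\begin{equation}
g(s) \geq g(s_0) + M(s^2 - s_0^2) \geq g(s_0) + Ms^2/2 \quad \text{for } 2s_0 \leq s \leq s_1. \label{eq:scale}
\end{equation}

\emph{Step 3: choice of a degree.} For even $n$, put $w_n(x) = e^{-x^2/4}H_n(x)/H_n(0)$. This function solves $w'' + (n + 1/2 - x^2/4)w = 0$ with $w(0) = 1$ and $w'(0) = 0$. By variation of constants and Gronwall's lemma,
$$w_n(x) = \cos(\sqrt{n}\,x) + O(n^{-1/2}) \quad \text{uniformly on } [-R,R].$$
By almost periodicity, the set of $k > 0$ for which all $kx_i$ lie within $1/10$ of $2\pi\mathbb{Z}$ has bounded gaps. The gaps between the square roots of the even numbers tend to $0$. Hence, if $s_0$ is small, there is an even $n$ such that
$$1/8 \leq s_0\sqrt{n} \leq 1/4$$
and all $\sqrt{n}\,x_i$ lie within $1/5$ of $2\pi\mathbb{Z}$. For small $s_0$ we then have $|w_n| \leq 2$ on $B$, and $w_n(x_i \pm s) \geq 1/2$ for $s \leq 2s_0$, because $\cos(7/10) > 3/4$. So $H_n\phi/H_n(0)$ is at most $1$ in absolute value on $B$, and at least $c_1$ at the points $x_i \pm s$ with $s \leq 2s_0$.

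\emph{Step 4: conclusion.} For one index $i$ we have $\tau_i \leq g(s_0)$ on $(0,s_0]$. Also, $|H_n(0)| = (n-1)!!$, so that $\int |H_n| \, d\gamma \leq \sqrt{n!} \leq \sqrt{n}\,|H_n(0)|$. Dividing (\ref{eq:Hermite}) by $H_n(0)$, we obtain
$$0 \geq c_1 s_0 e^{-ng(s_0)/2} - q\int_{2s_0}^{s_1} e^{-ng(s)/2} \, ds - \sqrt{n}\, e^{-n\delta/2}.$$
By (\ref{eq:scale}), the integral is at most
$$e^{-ng(s_0)/2}\sqrt{\pi/(nM)} \leq 8s_0\sqrt{\pi/M}\, e^{-ng(s_0)/2}.$$
By the choice of $M$, it follows that
$$\frac{c_1}{16\sqrt{n}}\, e^{-ng(s_0)/2} \leq \sqrt{n}\, e^{-n\delta/2}.$$
As $s_0 \rightarrow 0$, we have $g(s_0) \rightarrow 0$ and $n \rightarrow \infty$, and this inequality fails.
\end{proof}

\section{Sharpness of the integral test}

In this section $m : (0,1] \rightarrow (0,\infty)$ is nondecreasing and
\begin{equation}
\int_0^1 \frac{dr}{\sqrt{m(r)}} < \infty. \label{eq:conv}
\end{equation}
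We will construct a nonconstant exact rule which lies below $m(|x|)$ near $0$. We first find a randomized rule with this property, and then remove the randomization on one interval at a time. For finitely many constraints, such a removal is classical (\cite{DWW51}). Here there are infinitely many, and each step leaves a small error, which we cancel exactly by changing the randomized rule far away from the origin.

It is convenient to replace $m$ by
$$m_0(r) = \frac{1}{2r}\int_0^r \min\{m(s), s^{3/2}\} \, ds.$$
This function is continuous and nondecreasing, and
$$\tfrac{1}{4}\min\{m(r/2), (r/2)^{3/2}\} \leq m_0(r) \leq \tfrac{1}{2}\min\{m(r), r^{3/2}\}.$$
So $m_0$ satisfies (\ref{eq:conv}) too. As in Step 1 above, this implies that $m_0(r) \geq r^2$ for small $r$.

Let $A = \frac{1}{2}(\partial_x^2 - x\partial_x)$ be the Ornstein--Uhlenbeck operator, which is symmetric with respect to $\gamma$. Let $\mathcal{U}$ be the space of all functions
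$$u(x,t) = \EE\left[f\left(e^{-t/2}x + \sqrt{1 - e^{-t}}\,Y\right)\right]$$
with $f$ bounded and continuous. They are bounded and continuous on $\R \times [0,\infty)$, and for $t > 0$ they are smooth and solve $\partial_t u = Au$.

We consider finite signed measures on $\R \times [0,1]$, and identify a function $G(x,t)$ with the measure $G(x,t)\gamma(dx)dt$. The \emph{marginal} of a measure is its projection on the $x$-axis. A measure $\sigma$ is \emph{invisible} if $\int u \, d\sigma = 0$ for all $u \in \mathcal{U}$, and \emph{neutral} if, in addition, its marginal is $0$. A \emph{randomized exact rule} is a positive measure $\rho$ with marginal $\gamma$ such that
$$\int u \, d\rho = \int u(x,0) \, \gamma(dx) \quad \text{for all } u \in \mathcal{U}.$$
Thus a rule $\tau \leq 1$ is exact if and only if the law of $(X,\tau(X))$ is a randomized exact rule. Adding a neutral measure to a randomized exact rule gives another one, provided that the sum is positive. Our starting point is the randomized exact rule
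$$\rho_0 = 4 \cdot 1_{\R \times [1/4,1/2]}.$$

Invisible measures will come from integration by parts, in the form
\begin{equation}
\int_{t_0}^{t_1} \int u \, (\partial_t + A)G \, d\gamma \, dt = \left[\int u \, G \, d\gamma\right]_{t = t_0}^{t = t_1} \quad (u \in \mathcal{U},\ 0 < t_0 < t_1). \label{eq:parts}
\end{equation}
As a first instance, let $D$ be a bounded Borel function which vanishes outside $[-1,1]$ and has $\int D \, d\gamma = 0$. Put
$$V(x) = \int_0^x \frac{2}{\phi(y)} \int_{-\infty}^y D \, d\gamma \, dy.$$
Then $AV = D$, and $V'$ vanishes outside $[-1,1]$. Fix a smooth function $\kappa$ with support in $(1/4,1/2)$ and integral $1$, and define
$$\mathcal{E}D = (\partial_t + A)(\kappa V) = \kappa'(t)V(x) + \kappa(t)D(x).$$
By (\ref{eq:parts}), $\mathcal{E}D$ is invisible. Its marginal is $D\gamma$, and
\begin{equation}
|\mathcal{E}D| \leq C\|D\|_\infty \, \rho_0. \label{eq:E}
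\end{equation}

\begin{lem}\label{lem:funnel}
There is a randomized exact rule $\rho_1 \geq \rho_0/2$ which is carried by the set $\{\min\{x^4,1/4\} \leq t \leq 1/2\}$ and which, for some $c > 0$, satisfies $\rho_1 \geq c/t$ on
$$\Sigma = \left\{(x,t) : 0 < t \leq 1/2,\ 1/4 \leq |x|\,t^{-1/4} \leq 1/2\right\}.$$
\end{lem}

\begin{proof}
The function $\beta(z) = (1 - z^2)_+^3$ satisfies $\beta'' \geq -6\beta$ and $z\beta'(z) \leq 0$. Let $\vartheta$ be smooth, equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,1]$. With $z = xt^{-1/4}$, put
$$G = (\partial_t + A)\left(\vartheta(t)\, e^{6\sqrt{t}}\beta(z)\right).$$
Then $G$ is bounded for $t \geq 1/4$, and for $t \leq 1/4$ we have
$$G = e^{6\sqrt{t}}\left[\frac{6\beta(z) + \beta''(z)}{2\sqrt{t}} - z\beta'(z)\left(\frac{1}{4t} + \frac{1}{2}\right)\right] \geq \frac{|z\beta'(z)|}{4t}.$$
Moreover, $G$ vanishes for $t < x^4$, and $|G| \leq C(t^{-1/2} + x^2t^{-3/2})$. So $\int |G(x,t)| \, dt$ is bounded in $x$. Letting $t_0 \rightarrow 0$ in (\ref{eq:parts}), we see that $G$ is invisible. Its marginal is $D\gamma$, where $D$ is bounded, vanishes outside $[-1,1]$, and has $\int D \, d\gamma = 0$ because $1 \in \mathcal{U}$. Hence $G - \mathcal{E}D$ is neutral, and $\rho_1 = \rho_0 + \epsilon(G - \mathcal{E}D)$ has the required properties for small $\epsilon > 0$.
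\end{proof}

The next lemma is where (\ref{eq:conv}) is used in full.

\begin{lem}\label{lem:horn}
There are $r_0 \in (0,1)$ and a randomized exact rule $\rho_2$, carried by the set $\{\min\{x^4,1/4\} \leq t \leq 1/2\}$, such that $\rho_2 \geq \rho_0/4$ on $\{|x| > 1\}$ and
$$\rho_2\left(\{0 < |x| \leq r_0,\ t > m_0(|x|)\}\right) = 0.$$
\end{lem}

\begin{proof}
Let $r_0 \leq 1/64$ be so small that $m_0(r) \geq r^2$ on $(0,r_0]$. The constants $c$ and $C$ below do not depend on $r_0$. On the set
$$\Gamma = \{(x,s) : 0 < |x| \leq r_0,\ m_0(|x|) \leq s \leq 1/2\}$$
we have $x^4 \leq r_0^2 s$, and thus $|x| \leq s^{1/4}/8$.

\emph{Step 1: moving mass from $\Gamma$ to $\Sigma$.} Let $\chi(y,t) = \chi_0(yt^{-1/4})$, where $\chi_0$ is smooth, equals $1$ on $[-1/4,1/4]$, and vanishes outside $[-1/2,1/2]$. Fix $(x,s) \in \Gamma$ and put $F(y,t) = p_{s-t}(x,y)$ for $0 < t < s$. With $A$ acting on $y$, we have $(\partial_t + A)F = 0$. So
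$$S_{x,s} = 1_{\{t < s\}} (\partial_t + A)(\chi F) = 1_{\{t < s\}}\left(F\,(\partial_t + A)\chi + \partial_y\chi \, \partial_y F\right)$$
vanishes outside $\Sigma$.

Let $(y,t) \in \Sigma$ with $t < s$, and put $d^2 = (y - x)^2 + s - t$. Then $d \geq c\sqrt{s}$. This is clear if $t \leq s/2$, and otherwise $|y - x| \geq (2^{-9/4} - 2^{-3})s^{1/4}$. By (\ref{eq:Mehler}), $F \leq C/d$ and $|\partial_y F| \leq C/d^2$. Since $|(\partial_t + A)\chi| \leq C/t$ and $|\partial_y\chi| \leq Ct^{-1/4}$, we get $|S_{x,s}| \leq C/(t\sqrt{s})$ on $\Sigma$. Hence, by Lemma \ref{lem:funnel},
$$|S_{x,s}| \leq Cs^{-1/2}\rho_1.$$
Letting $t_0 \rightarrow 0$ and $t_1 \rightarrow s$ in (\ref{eq:parts}), and using that $\chi = 1$ near $(x,s)$, we find that $\int u \, dS_{x,s} = u(x,s)$ for all $u \in \mathcal{U}$.

For a signed measure $\sigma$ on $\Gamma$ with $\int s^{-1/2} \, d|\sigma| < \infty$, put $S\sigma = \int S_{x,s} \, \sigma(dx,ds)$. We have shown that $\sigma - S\sigma$ is invisible and that
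\begin{equation}
|S\sigma| \leq C\left(\int s^{-1/2} \, d|\sigma|\right)\rho_1. \label{eq:S}
\end{equation}

\emph{Step 2: a Neumann series.} Let $\Pi\nu$ be the image of a measure $\nu$ under the map which sends $(x,s) \in \Gamma$ to $(x,m_0(|x|))$ and fixes all other points. Suppose that $|\nu| \leq \theta\rho_1$ for a number $\theta$. Then $\sigma = \Pi\nu - \nu$ is carried by $\Gamma$, has marginal $0$, and satisfies
$$\int s^{-1/2} \, d|\sigma| \leq 2\theta \int_{-r_0}^{r_0} \frac{\gamma(dx)}{\sqrt{m_0(|x|)}}.$$
Let $D\gamma$ be the marginal of $S\sigma$. The function $D$ vanishes outside $[-1,1]$ and has $\int D \, d\gamma = 0$, and (\ref{eq:S}) gives $\|D\|_\infty \leq C\int s^{-1/2} \, d|\sigma|$. Define $\Lambda\nu = \mathcal{E}D - S\sigma$. Then $\Lambda$ is linear, and
\begin{equation}
\Pi\nu - \nu + \Lambda\nu \quad \text{is neutral.} \label{eq:neutral}
\end{equation}
By (\ref{eq:E}), (\ref{eq:S}), and (\ref{eq:conv}) for $m_0$, we can fix $r_0$ so small that $|\nu| \leq \theta\rho_1$ always implies $|\Lambda\nu| \leq \theta\rho_1/3$.

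Now $\nu = \sum_{j \geq 0} \Lambda^j\rho_1$ satisfies $\rho_1/2 \leq \nu \leq 3\rho_1/2$ and $\nu - \Lambda\nu = \rho_1$. Put $\rho_2 = \Pi\nu$. This measure is positive, and $\rho_2 - \rho_1$ is neutral by (\ref{eq:neutral}). The other properties follow from the definition of $\Pi$.
\end{proof}

Next we create, far from the origin, some mass at small values of $t$. It will serve to cancel errors. Put $a_j = 4^{-j-1}$ for $j \geq 1$.

\begin{lem}\label{lem:posts}
There is a randomized exact rule $\rho_*$ with the following properties.
\begin{itemize}
\item[(i)] We have $\rho_* \geq 1/2$ on $\{|x| > 1\} \times [1/4,1/2]$. For each $j \geq 1$ there is $c_j > 0$ such that $\rho_* \geq c_j$ on $\{||x| - 3j| \leq 1/2\} \times [a_j,1/2]$.
\item[(ii)] The measure $\rho_*$ is carried by a set $O = \{x \neq 0,\ \ell(x) < t < h(x)\}$, where $\ell$ and $h$ are continuous on $\R \setminus \{0\}$, $0 < \ell < h \leq 2/3$, and $h(x) = 2m_0(|x|)$ near $0$.
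\end{itemize}
\end{lem}

\begin{proof}
With $\beta$ as above, put $\beta_j(x) = \beta(|x| - 3j)$. Near the boundary of its support, $\beta_j''$ is nonnegative and dominates $x\beta_j'$. So $A\beta_j \geq -M_j\beta_j$ for some $M_j > 0$. Let $\kappa_j$ be a Lipschitz function with integral $0$ which vanishes outside $[a_j,1/2]$ and equals $e^{(M_j+1)(t - a_j)} - 1$ on $[a_j,1/4]$. Then
$$G_j = (\partial_t + A)(\kappa_j\beta_j) = \kappa_j'\beta_j + \kappa_j A\beta_j$$
is bounded and neutral, and $G_j \geq (\kappa_j' - M_j\kappa_j)\beta_j \geq \beta_j$ for $a_j < t < 1/4$. The $G_j$ have disjoint supports in $\{|x| > 1\}$. Hence
$$\rho_* = \rho_2 + \sum_{j \geq 1} \frac{G_j}{2\|G_j\|_\infty}$$
is a randomized exact rule satisfying (i). Under $\rho_*$, the variable $t$ is bounded away from $0$ over each compact subset of $\R \setminus \{0\}$. It is at most $1/2$, and at most $m_0(|x|)$ if $0 < |x| \leq r_0$. This gives (ii).
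\end{proof}

We need two known facts about the equation $\partial_t w = Aw$. The first is interior regularity: on a compact subset of an open set, each derivative of a solution is bounded by a constant times the $L^1$ norm of the solution on the open set. The second is the observability inequality of Fursikov and Imanuvilov \cite{FI96}. Let $J$ be a bounded open interval, $\omega \subset J$ a nonempty open interval, and $t_0 < t_1$. Then there is $C$ such that every solution $z$ on $J \times (t_0,t_1)$, with boundary values $0$ and initial value in $L^2(J)$, satisfies
\begin{equation}
\|z(\cdot,t_1)\|_{L^2(J)} \leq C\|z\|_{L^2(\omega \times (t_0,t_1))}. \label{eq:obs}
\end{equation}
Indeed, $e^{-x^2/4}z$ solves a heat equation with a bounded potential on $J$.

Write $\|\sigma\|_{BL}$ for the supremum of $\int f \, d\sigma$ over all $1$-Lipschitz functions $f$ with $|f| \leq 1$.

\begin{lem}\label{lem:correct}
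Let $R \geq 1$, $0 < \alpha < 1/4$ and $Q = [-R,R] \times [\alpha,1]$. There is a constant $C$ with the following property. For each signed measure $\sigma$ on $Q$ with marginal $0$, there is a Borel function $g$, vanishing for $|x| \leq R$, such that $|g| \leq C\|\sigma\|_{BL}$ and $\sigma - g\rho_*$ is neutral.
\end{lem}

\begin{proof}
Fix $j$ with $3j - 1 > R$ and $a_j < \alpha$. For $w \in \mathcal{U}$, let $[w]$ be the integral of $|w|$, with respect to $\gamma(dx)dt$, over the union of
$$\{||x| - 3j| \leq 1/2\} \times [a_j,7/16] \quad \text{and} \quad \{|x| > R\} \times [1/4,7/16].$$
We claim that $w$ and its derivatives of order at most $2$ are bounded on $Q$ by $C[w]$.

Fix $a_j < t_0 < t_1 < \alpha$ and $t_2 = 13/32$. Put $J = (-3j - 1/2, 3j + 1/2)$ and $\omega = (3j - 1/4, 3j)$. Let $\zeta(x)$ be smooth, equal to $1$ for $|x| \leq 3j$ and to $0$ for $|x| \geq 3j + 1/4$. By interior regularity, $(\partial_t - A)(\zeta w) = -wA\zeta - \zeta'\partial_x w$ is bounded by $C[w]$ on $J \times [t_0,t_2]$, and so is $w$ on $\omega \times [t_0,t_2]$. Write $\zeta w = z_1 + z_2$, where $z_1$ solves the same inhomogeneous equation as $\zeta w$ and vanishes at $t_0$ and on $\partial J$. By the maximum principle, $|z_1| \leq C[w]$. So (\ref{eq:obs}) gives $\|z_2(\cdot,t_1)\|_{L^2(J)} \leq C[w]$. The norm of $z_2$ in $L^2(J,\gamma)$ does not increase with $t$, whence
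$$\|w(\cdot,t)\|_{L^2(-3j,3j)} \leq C[w] \quad \text{for } t_1 \leq t \leq t_2.$$
Interior regularity now proves the claim on $[-R,R] \times [\alpha,3/8]$.

For $3/8 \leq t \leq 1$ we use the semigroup property:
$$w(x,t) = 16\int_{1/4}^{5/16} \int p_{t-s}(x,y)\, w(y,s) \, \gamma(dy) \, ds.$$
By (\ref{eq:Mehler}), the kernel and its derivatives in $(x,t)$ are bounded for $|x| \leq R$ and $y \in \R$. The range $|y| \leq R$ is controlled by what we just proved, and the range $|y| > R$ by the definition of $[w]$. This proves the claim.

Let $\rho_R$ be the restriction of $\rho_*$ to $\{|x| > R\}$. Take $u \in \mathcal{U}$ and a bounded Borel function $b(x)$, and put $\Delta = \int |u - b| \, d\rho_R$. For $0 \leq \delta \leq 1/16$, the function $w_\delta(x,t) = u(x,t + \delta) - u(x,t)$ belongs to $\mathcal{U}$. Since $b$ cancels in this difference, Lemma \ref{lem:posts}(i) gives $[w_\delta] \leq C\Delta$. From the claim and the identity
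$$\partial_t u = 16\, w_{1/16} - 16\int_0^{1/16} \partial_t w_\delta \, d\delta$$
we infer that $\partial_t u$ and $\partial_x\partial_t u$ are bounded by $C\Delta$ on $Q$. So $u(x,t) - u(x,\alpha)$ has supremum and Lipschitz constant at most $C\Delta$ on $Q$. As $\sigma$ has marginal $0$,
$$\left|\int u \, d\sigma\right| \leq C\|\sigma\|_{BL} \int |u - b| \, d\rho_R.$$

Therefore $u - b \mapsto \int u \, d\sigma$ is a well-defined functional of norm at most $C\|\sigma\|_{BL}$ on a subspace of $L^1(\rho_R)$. The Hahn--Banach theorem provides $g$ with $|g| \leq C\|\sigma\|_{BL}$ and $\int (u - b)g \, d\rho_R = \int u \, d\sigma$ for all $u$ and $b$. The choice $u = 0$ shows that $g\rho_R$ has marginal $0$, and the choice $b = 0$ shows that $\sigma - g\rho_R$ is invisible.
\end{proof}

\begin{thm}\label{thm:sharp}
If $m$ satisfies (\ref{eq:conv}), there is an exact rule $\tau : \R \rightarrow [0,2/3)$ which is differentiable on $\R$, infinitely differentiable and strictly positive on $\R \setminus \{0\}$, and satisfies $\tau(0) = 0$ and $\tau(x) \leq m(|x|)$ for all small $x \neq 0$.
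\end{thm}

\begin{proof}
Cover $\R \setminus \{0\}$ by a locally finite sequence of compact intervals $J_1, J_2, \ldots$ with disjoint interiors. Fix a smooth function $\psi$ on $\R \setminus \{0\}$ with graph in $O$. We define $\tau$ on one interval after the other, together with randomized exact rules $\rho^{(n)}$ of the following form. Over $J_1 \cup \dots \cup J_n$, the measure $\rho^{(n)}$ coincides with the law of $(X,\tau(X))$. Elsewhere it equals $(1 + g_n)\rho_*$, with $|g_n| \leq 1 - 2^{-n}$. We start from $\rho^{(0)} = \rho_*$.

Suppose that $\rho^{(n)}$ is given, and let $\nu$ be its part over $J = J_{n+1}$. Choose $R \geq 1$ with $J_1 \cup \dots \cup J_{n+1} \subset [-R,R]$, and $0 < \alpha < 1/4$ with $\alpha \leq \min_J \ell$. Let $C$ be the constant of Lemma \ref{lem:correct}.

The positive measure $\nu$ is carried by $O$ and has marginal $\gamma|_J$. It is therefore a weak limit of images of $\gamma|_J$ under maps $x \mapsto (x,f(x))$, where $f$ is smooth, has its graph in $O$, and equals $\psi$ near the endpoints of $J$. To see this, use $(t - \ell(x))/(h(x) - \ell(x)) \in (0,1)$ as the second coordinate. Cut $J$ into short intervals. On each of them take a monotone function whose distribution under $\gamma$ is that of the second coordinate under $\nu$. Then approximate the resulting function in measure by functions $f$ of the required kind.

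So we can define $\tau$ on $J$ to be such an $f$, for which the difference $\sigma$ between the image measure and $\nu$ satisfies $C\|\sigma\|_{BL} \leq 2^{-n-1}$. Take $g$ from Lemma \ref{lem:correct} and put
$$\rho^{(n+1)} = \rho^{(n)} + \sigma - g\rho_*, \qquad g_{n+1} = g_n - g.$$
Since $g$ vanishes over $[-R,R]$, this measure has the required form. It is positive and differs from $\rho^{(n)}$ by a neutral measure. This completes the induction.

Put $\tau(0) = 0$. The measure $\rho^{(n)}$ and the law of $(X,\tau(X))$ both have marginal $\gamma$, and they agree over $J_1 \cup \dots \cup J_n$. So the former converges to the latter in total variation, and $\tau$ is exact. Finally, $\tau$ is smooth outside $0$ and has its graph in $O$, so that $0 < \tau(x) < \min\{m(|x|), |x|^{3/2}\}$ for small $x \neq 0$.
\end{proof}

Notice that for $m(r) = r^2(\log(1/r))^{q}$ near $0$, Theorems \ref{thm:test} and \ref{thm:sharp} say that a nonconstant exact rule exists if and only if $q > 2$. The rule constructed above oscillates rapidly near $0$ and near infinity, and it is not meant for practical use. We do not know whether a nonconstant exact rule which attains its minimum can be continuously differentiable.

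\section{An application to two-stage trials}

Let $X_1, X_2, \ldots$ now be independent and identically distributed with mean $\mu$ and variance $1$. For each $n$, an interim analysis of $K_n$ determines the final sample size
$$N_n = g_n(K_n), \quad \text{with } g_n : \R \rightarrow \{n, n+1, \ldots\} \text{ Borel measurable.}$$
This covers early stopping, where $g_n = n$ on some set, as well as re-estimation of the sample size from the interim mean. With $\widehat{\mu}_{N_n} = K_{N_n}/N_n$, we put
$$\xi_n = \sqrt{N_n}\left(\widehat{\mu}_{N_n} - \mu\right) \quad \text{and} \quad \tau_n(x) = \log\frac{g_n(n\mu + \sqrt{n}\,x)}{n}.$$

\begin{lem}\label{lem:limit}
\begin{itemize}
\item[(i)] If $\Var(n/N_n) \rightarrow 0$, then $\xi_n \stackrel{w}{\rightarrow} X$.
\item[(ii)] Let $\tau$ be a rule such that, for almost every $x$, $x_n \rightarrow x$ implies $\tau_n(x_n) \rightarrow \tau(x)$ in $[0,\infty]$. Then $\xi_n \stackrel{w}{\rightarrow} Z_\tau$ and $n/N_n \stackrel{w}{\rightarrow} e^{-\tau(X)}$.
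\end{itemize}
Both statements also hold along subsequences.
\end{lem}

\begin{proof}
We may assume that $\mu = 0$. Let $f$ be the characteristic function of $X_1$, and fix $s \in \R$. For $0 \leq j \leq N$,
$$\left|f(s/\sqrt{N})^j - e^{-s^2j/(2N)}\right| \leq N\left|f(s/\sqrt{N}) - e^{-s^2/(2N)}\right|,$$
and the right-hand side tends to $0$ as $N \rightarrow \infty$. Conditioning on $K_n$ and using that $N_n \geq n$, we get
$$\EE\left[e^{is\xi_n}\right] = \EE\left[\exp\left(is\sqrt{\frac{n}{N_n}}\,\frac{K_n}{\sqrt{n}} - \frac{s^2}{2}\left(1 - \frac{n}{N_n}\right)\right)\right] + o(1).$$
In case (i), each subsequence has a further subsequence along which $n/N_n$ tends to a constant in probability. Along it, the right-hand side tends to $e^{-s^2/2}$ by the central limit theorem. In case (ii), the extended continuous mapping theorem shows that $(K_n/\sqrt{n}, n/N_n)$ converges weakly to $(X, e^{-\tau(X)})$. So the right-hand side tends to $\EE[e^{isZ_\tau}]$.
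\end{proof}

\begin{lem}\label{lem:Helly}
Every sequence of rules with at most $L$ monotone pieces has a subsequence which converges, in the sense of Lemma \ref{lem:limit}(ii), to a rule with at most $L$ monotone pieces.
\end{lem}

\begin{proof}
Pass to a subsequence along which the number of pieces and their directions are fixed, and the break points converge in $[-\infty,\infty]$. Apply Helly's selection theorem to $e^{-\tau_n}$ between consecutive limits of break points. By monotonicity, $\tau_n(x_n) \rightarrow \tau(x)$ whenever $x_n$ tends to a continuity point $x$ of the limit $\tau$ inside one of these intervals. This excludes only countably many $x$.
\end{proof}

\begin{thm}[Converse of Anscombe's theorem]\label{thm:converse}
Suppose that each $g_n$ has at most $L$ monotone pieces, and put $v = \limsup_{n} \Var(n/N_n)$. Then
$$\sqrt{N_n}\left(\widehat{\mu}_{N_n} - \mu\right) \stackrel{w}{\rightarrow} X \quad \Longleftrightarrow \quad v = 0.$$
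More precisely, if $v > 0$, then
\begin{equation}
\lambda_w\left(\sqrt{N_n}\left(\widehat{\mu}_{N_n} - \mu\right) \rightarrow X\right) \geq \epsilon(L,v) > 0, \label{eq:lower}
\end{equation}
where $\epsilon(L,v)$ depends only on $L$ and $v$. If $N_n/n$ is bounded by a constant, then $v = 0$ is equivalent to condition (a) of Theorem \ref{thm:Ans}.
\end{thm}

\begin{proof}
If $v = 0$, apply Lemma \ref{lem:limit}(i). Let $v > 0$. Define $\epsilon(L,v)$ as the infimum of
$$\sup_{z \in \R} \left|\PP[Z_\tau \leq z] - \PP[X \leq z]\right|$$
over all rules $\tau$ with at most $L$ monotone pieces and $\Var(e^{-\tau(X)}) \geq v$.

Suppose that this infimum is $0$. By Lemma \ref{lem:Helly}, a minimizing sequence has a subsequence which converges almost everywhere to a rule $\tau$ of the same class. The corresponding variables (\ref{eq:Z}) converge almost surely, so $\tau$ is exact. This contradicts Theorem \ref{thm:mono}, because $\Var(e^{-\tau(X)}) > 0$. Thus $\epsilon(L,v) > 0$.

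Now choose a subsequence along which $\Var(n/N_n) \rightarrow v$ and $\tau_n$ converges to a rule $\tau$ as in Lemma \ref{lem:Helly}. By Lemma \ref{lem:limit}(ii), $\Var(e^{-\tau(X)}) = v$, and $\xi_n \stackrel{w}{\rightarrow} Z_\tau$ along this subsequence. Since $Z_\tau$ has no atoms, (\ref{eq:lower}) follows by taking half-lines in the definition of $\lambda_w$.

Finally, (a) implies that $n/N_n - n/k_n \rightarrow 0$ in probability, and hence that $v = 0$. If $N_n/n$ is bounded and $v = 0$, then (a) holds with $k_n = n/\EE[n/N_n]$.
\end{proof}

Inequality (\ref{eq:lower}) complements the upper bound of \cite{B16}. Its constant comes from compactness and is not explicit. The bound on the number of pieces cannot be dropped, even if the sample size stays between $n$ and $2n$ and is governed by one differentiable function.

\begin{gev}
There is a differentiable function $\tau$ such that $N_n = \lceil n e^{\tau(K_n/\sqrt{n})} \rceil$ lies between $n$ and $2n$ and has the following property. For every law of the observations with mean $0$ and variance $1$, we have $K_{N_n}/\sqrt{N_n} \stackrel{w}{\rightarrow} X$, although condition (a) fails.
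\end{gev}

\begin{proof}
Take $\tau$ from Theorem \ref{thm:sharp}, with $m(r) = r$, and note that $e^{2/3} < 2$. The functions $\tau_n$ converge uniformly to the continuous function $\tau$. By Lemma \ref{lem:limit}(ii), $K_{N_n}/\sqrt{N_n} \stackrel{w}{\rightarrow} X$ and $\Var(n/N_n) \rightarrow \Var(e^{-\tau(X)}) > 0$. The latter excludes (a).
\end{proof}

In terms of confidence limits, Theorem \ref{thm:converse} reads as follows. Consider a two-stage trial with a bounded number of monotone pieces, and fix the law of the observations. The naive bounds $\widehat{\mu}_{N_n} - z/\sqrt{N_n}$ have their nominal asymptotic coverage for all $z \in \R$ exactly when the fraction $n/N_n$ of the data seen at the interim analysis is asymptotically deterministic. If each $g_n$ is symmetric about $n\mu$, as in \cite{B16}, then every limit $Z_\tau$ is symmetric, and the same criterion applies to the two-sided intervals $\widehat{\mu}_{N_n} \pm z/\sqrt{N_n}$.

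\end{document}
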